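# Faithful Translations from Disjunctive to Normal Logic Programs: Lower Bounds and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal logic program translates a disjunctive one if their stable models agree once the auxiliary symbols are forgotten. The translation is faithful if this correspondence is one-to-one. We prove that faithfulness can fail by a large margin, with no complexity assumption and no bound on auxiliary arities. For one fixed disjunctive program, every translation over infinite structures turns some stable model of each infinite cardinality $\kappa$ into $2^\kappa$ stable models. For the same program, every translation over finite unordered structures turns some $n$-element stable model into at least $(n!)^{1-o(1)}$ stable models, for infinitely many $n$. A bound above $n!$ would imply $\mathrm P\ne\mathrm{NP}$.

For the saturation encodings of monadic disjunctive Datalog programs we prove a decidable dichotomy. If the program is rewritable into Datalog, its encoding has a faithful translation over arbitrary structures. Otherwise the worst-case multiplicity of every translation is at least $2^{\Omega(n)}$ over finite unordered structures, and is infinite over infinite structures, even linearly ordered ones.

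## 1 Introduction

Disjunction in rule heads allows an answer set program to state that every candidate solution of a problem fails. Whether normal programs can do the same is a basic question about the stable model semantics. Zhang and Zhang [2013; 2017] studied it for first-order programs. They showed that disjunction can always be eliminated over infinite structures. Over finite or arbitrary structures, it can always be eliminated if and only if $\mathrm{NP}=\mathrm{coNP}$. They also obtained an unconditional separation by bounding the arities of auxiliary symbols, and called for stronger separations.

In their setting, a translation may replace one stable model by many. For enumerating or counting answer sets one wants a *faithful* translation, which preserves stable models one-to-one [Janhunen, 2006]. This paper determines how far from faithful a translation can be forced to be. We allow any number of auxiliary predicates and functions, of any arities, and prove three results.

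First, we give a fixed disjunctive program for which every translation over infinite structures has the largest possible multiplicity, $2^\kappa$, in every infinite cardinality $\kappa$ (Theorem 1). So the elimination theorem of Zhang and Zhang has no faithful version.

Second, every translation of the same program over finite structures has multiplicity at least $(n!)^{1-o(1)}$ for infinitely many sizes $n$ (Theorem 2). This is nearly the cost of guessing a linear order. It is also nearly all that can be proved without separating P from NP, since multiplicity $n!$ suffices for every program if $\mathrm P=\mathrm{NP}$.

Third, we classify the saturation encodings of all monadic disjunctive Datalog programs (Theorems 3 and 4). These include the usual encodings of non-3-colourability and of unsatisfiability for any fixed finite-domain constraint language. Either plain Datalog already eliminates the disjunction, or every translation has exponential multiplicity over finite structures and infinite multiplicity over infinite ones. The last statement holds even with a built-in linear order. The classification, and its decidability, rest on an algebraic theorem of Mottet et al. [2024].

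All our lower bounds for finite structures assume that no order is built in. Removing this assumption would prove $\mathrm P\neq\mathrm{NP}$.

## 2 Preliminaries

Vocabularies are finite, and $A$ denotes the domain of a structure $\mathbb A$. When speaking of substructures and partial isomorphisms, we identify functions with their graphs. We write $\mathbb A\to\mathbb B$ if there is a homomorphism from $\mathbb A$ to $\mathbb B$. The symbol $\log$ denotes the binary logarithm.

### 2.1 Logic Programs and Translations

A *disjunctive program* $\Pi$ is a finite set of rules
$$\zeta_1\wedge\dots\wedge\zeta_m\rightarrow\zeta_{m+1}\vee\dots\vee\zeta_l .$$
The body consists of literals, possibly with equality, and the head of atoms without equality. An empty head is written $\bot$. A predicate is *intensional* if it occurs in a head, and *extensional* otherwise. The program is *normal* if no head has more than one atom.

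We use the general stable model semantics [Ferraris et al., 2011] in its reduct form [Zhang and Zhang, 2013, Proposition 1]. Call a body literal a *side condition* unless it is a positive intensional atom. The *reduct* $\Pi^{\mathbb A}$ consists of the ground instances of rules whose side conditions hold in $\mathbb A$, with those conditions deleted. The structure $\mathbb A$ is a *stable model* if its true intensional atoms form a minimal model of $\Pi^{\mathbb A}$. For a normal program, this means that $\mathbb A$ satisfies the rules and every true intensional atom has a finite derivation from $\Pi^{\mathbb A}$.

Let $\Lambda$ be a normal program whose vocabulary contains that of $\mathbb A$. A *certificate* of $\mathbb A$ is an expansion of $\mathbb A$ to a stable model of $\Lambda$. Every automorphism of $\mathbb A$ permutes the certificates of $\mathbb A$.

We call $\Lambda$ a *translation* of $\Pi$ over a class of structures if the stable models of $\Pi$ in that class are exactly the members that have a certificate. Predicates of $\Pi$ may be intensional or extensional in $\Lambda$. The translation is *faithful* if no member has two certificates. Its *multiplicity* $\mu_\Lambda(n)$ is the largest number of certificates of a structure with at most $n$ elements.

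Over *ordered structures*, each structure comes with an arbitrary linear order $<$. The translation may use this order, and certificates retain it.

### 2.2 Monadic Programs and Saturation

A *monadic program* $\Delta$ is a disjunctive program without negation, equality, function symbols or propositions, whose intensional predicates are all unary. We assume that some rule has an empty head. A structure of the extensional vocabulary is *colourable* if some expansion of it satisfies all rules. Thus monadic programs are the sentences of the logic MMSNP [Feder and Vardi, 1998].

If $\mathbb A\to\mathbb B$ and $\mathbb B$ is colourable, then so is $\mathbb A$. By compactness, a structure is colourable iff all its finite substructures are.

The *saturation* $\Delta^{\mathrm{sat}}$ follows Eiter and Gottlob [1995]. Replace each empty head by a new proposition $w$, and add the rules
$$\neg w\rightarrow\bot,\qquad w\rightarrow P(x)\quad\text{for each intensional predicate $P$ of }\Delta. \tag{1}$$
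Let $\mathbb A^\sharp$ be the expansion of $\mathbb A$ in which all intensional atoms are true. It is the only expansion satisfying (1). A smaller model of its reduct must omit $w$, and the models omitting $w$ are exactly the colourings. Hence the stable models of $\Delta^{\mathrm{sat}}$ are the structures $\mathbb A^\sharp$ with $\mathbb A$ not colourable.

A *Datalog program* is a normal program without negation, function symbols or empty heads, with a distinguished goal proposition. We call $\Delta$ *Datalog-rewritable* if some Datalog program derives its goal on exactly the non-colourable finite structures.

A *pp-formula* is an existentially quantified conjunction of atoms, possibly with equality. For a prime $p$, a structure $\mathbb T$ *pp-constructs equations modulo $p$* if there are $d\geq1$, maps $\iota:\mathbb Z_p\to T^d$ and $\pi:T^d\to\mathbb Z_p$, and pp-formulas $\varphi_0,\varphi_1$ such that, for $j=0,1$,
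$$\begin{aligned}
x+y+z=j\ &\Longrightarrow\ \mathbb T\models\varphi_j(\iota x,\iota y,\iota z),\\
\mathbb T\models\varphi_j(\bar u,\bar v,\bar w)\ &\Longrightarrow\ \pi\bar u+\pi\bar v+\pi\bar w=j .
\end{aligned}\tag{2}$$
Formulas satisfying (2) then exist for all $j\in\mathbb Z_p$, since we can take
$$\varphi_{j+1}(\bar u,\bar v,\bar w)=\exists\bar r\bar s\bar t\,[\varphi_j(\bar u,\bar v,\bar r)\wedge\varphi_0(\bar r,\bar s,\bar t)\wedge\varphi_1(\bar w,\bar s,\bar t)].$$

We will use the following known result. The templates come from [Madelaine and Stewart, 2007; Bodirsky et al., 2021]. The rest is in [Mottet et al., 2024, Theorems 1.1 and 2.3 and Section 5], which extends the theorem of Barto and Kozik [2014] for finite templates.

**Proposition 1.** *For every monadic program there are countable structures $\mathbb T_1,\dots,\mathbb T_r$ with the following properties.*

1. *A finite structure $\mathbb A$ is colourable iff $\mathbb A\to\mathbb T_i$ for some $i$.*
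2. *For each $i$, either a Datalog program defines the finite structures $\mathbb A$ with $\mathbb A\not\to\mathbb T_i$, or $\mathbb T_i$ pp-constructs equations modulo some prime.*

*Datalog-rewritability of monadic programs is decidable and 2NEXPTIME-complete.*

### 2.3 Back-and-Forth Systems

A *$k$-system* from $\mathbb A$ to $\mathbb B$ is a nonempty set of partial isomorphisms of size at most $k$ that is closed under restrictions and has the following extension property. Each member of size less than $k$ extends to a member with any prescribed element of $A$ in its domain, and also to one with any prescribed element of $B$ in its range. This is the usual description of the $k$-pebble game [Ebbinghaus and Flum, 1999].

The *rank* of a normal program is the least $k\geq2$ that exceeds every arity in its vocabulary by at least two and is at least the number of terms, subterms included, in each rule.

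**Lemma 1.** *Let $\mathbb A$ be a stable model of a normal program $\Lambda$ of rank $k$. Suppose there is a $k$-system from $\mathbb A$ to a relational structure $\mathbb B$. Then the relations of $\mathbb B$ that correspond to function symbols are graphs of functions, and $\mathbb B$ is a stable model of $\Lambda$.*

*Proof.* An argument tuple in $\mathbb B$ and two proposed values lie in the range of one member of the system, so the two values are equal. To find a value, pull the tuple back to $\mathbb A$ and extend the partial isomorphism to its value there.

Suppose the values of all terms of a rule under an assignment $\alpha$ lie in the domain of a member $q$. Then $q\circ\alpha$ gives corresponding values to the terms and the same truth values to the literals. The same holds with the two structures exchanged. Hence $\mathbb B$ satisfies every rule.

We claim that if $P(\bar a)$ is derivable from $\Lambda^{\mathbb A}$ and a member $q$ is defined on $\bar a$, then $P(q\bar a)$ is derivable from $\Lambda^{\mathbb B}$. Use induction on the derivation. Restrict $q$ to $\bar a$, and extend it to all term values of the last rule instance. The image of this instance has true side conditions, and its other premises are derivable by induction. This proves the claim.

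Every true intensional atom of $\mathbb B$ is the image of a true atom of $\mathbb A$ under some member of the system. It is therefore derivable. ∎

For $D\subseteq A$ with $|D|<k$, a *$k$-orbit with base $D$* is an orbit on $A$ of the automorphisms of $\mathbb A$ that fix $D$ pointwise. A set $B\subseteq A$ is *closed* if it meets every $k$-orbit that has a base inside $B$. The next lemma is a form of the Tarski–Vaught test.

**Lemma 2.** *In a stable model of a normal program of rank $k$, every closed set induces a stable model.*

*Proof.* Let $B$ be closed. Consider the maps $g|_D$, where $g$ is an automorphism, $|D|\le k$ and $g(D)\subseteq B$. Suppose $|D|<k$. To put $b\in B$ in the range, add $g^{-1}(b)$ to $D$. To put $a$ in the domain, choose an automorphism $g'$ that fixes $g(D)$ pointwise and moves $g(a)$ into $B$, and use $g'g$. So these maps form a $k$-system to the substructure on $B$, and Lemma 1 applies. ∎

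## 3 Infinite Structures

This section presents a program whose translations have the largest possible multiplicity. The program verifies instances of the pigeonhole principle. A certificate must distinguish between the pigeons of each instance, because otherwise one pigeon could be deleted.

Let $\Pi_{\mathrm{php}}$ consist of the following rules, for $b\in\{0,1\}$:
$$\begin{aligned}
U(z,u)&\rightarrow P_0(u,l)\vee P_1(u,l) &&(3)\\
U(z,u)\wedge U(z,v)\wedge\neg\,u=v&\rightarrow Q(u,v,z) &&(4)\\
Q(u,v,l)\wedge S(l,l')\wedge P_b(u,l')\wedge P_b(v,l')&\rightarrow Q(u,v,l') &&(5)\\
U(z,u)\wedge Q(u,v,l)\wedge L(l)&\rightarrow W(z) &&(6)\\
W(z)\wedge U(z,u)&\rightarrow P_b(u,l) &&(7)\\
U(z,u)\wedge\neg W(z)&\rightarrow\bot &&(8)
\end{aligned}$$

For $m,q\geq1$, a *block of type $(m,q)$* consists of a chain $l_0,\dots,l_m$ and $q$ further elements, its *pigeons*. A *block structure* is a disjoint union of blocks in which exactly the following atoms hold:

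- within each block, $S(l_{i-1},l_i)$ for $1\le i\le m$, $L(l_m)$, $W(l_0)$, and $U(l_0,u)$ for each pigeon $u$;
- within each block, $Q(u,v,l_i)$ for distinct pigeons $u,v$ and $0\le i\le m$;
- $P_0(u,a)$ and $P_1(u,a)$ for each pigeon $u$ and each element $a$ of the structure.

**Lemma 3.** *A block structure is a stable model of $\Pi_{\mathrm{php}}$ iff the type $(m,q)$ of every block satisfies $q>2^m$.*

*Proof.* The structure satisfies all rules, and (8) contributes nothing to its reduct. Let $I$ be a set of true intensional atoms that is a model of the reduct, and consider a block with $q>2^m$. By (3), each pigeon $u$ has a word $b_1\cdots b_m$ with $P_{b_i}(u,l_i)\in I$ for all $i$. Two pigeons have the same word, so (4)–(6) give $W(l_0)\in I$. Then (7), (4) and (5) put all true intensional atoms of the block into $I$. This proves stability when every block has $q>2^m$.

Now suppose some block has $q\le2^m$. Give its pigeons distinct words. For $1\le i\le m$, keep $P_b(u,l_i)$ only if $b$ is the $i$th letter of the word of $u$. Keep $Q(u,v,l_i)$ only if the words of $u$ and $v$ agree in their first $i$ letters. Delete $W(l_0)$, and keep all other atoms. The result is a smaller model of the reduct. ∎

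**Theorem 1.** *Let $\Lambda$ be any translation of $\Pi_{\mathrm{php}}$ over infinite structures. For every infinite cardinal $\kappa$, some stable model of $\Pi_{\mathrm{php}}$ of cardinality $\kappa$ has $2^\kappa$ certificates.*

*Proof.* Let $k$ be the rank of $\Lambda$, and choose $m$ with $2^m\geq k$. Let $\mathbb A$ consist of $\kappa$ blocks of type $(m,2^m+1)$. By Lemma 3 it has a certificate $\mathbb A^+$. Any permutation of the pigeons within their blocks is an automorphism of $\mathbb A$.

Suppose that, in some block, all transpositions of pigeons are automorphisms of $\mathbb A^+$. Let $u$ be one of these pigeons. A set of fewer than $k$ elements omits another pigeon of the block, so $\{u\}$ is not a $k$-orbit with a base in $A\setminus\{u\}$. Thus $A\setminus\{u\}$ is closed in $\mathbb A^+$. By Lemma 2, an infinite block structure with a block of type $(m,2^m)$ has a certificate. This contradicts Lemma 3.

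Consequently, for each block $i$ there are a transposition $g_i$ of its pigeons, a relation $R_i$ of $\mathbb A^+$ and a tuple $\bar a_i$ such that $R_i(\bar a_i)$ and $R_i(g_i\bar a_i)$ have different truth values.

Form a graph on the blocks by joining $i$ to each other block that $\bar a_i$ meets. Each block contributes at most $k$ edges, so every finite subgraph has a vertex of degree at most $2k$. All finite subgraphs are therefore $(2k+1)$-colourable, and by compactness so is the whole graph. Some colour class $I$ has cardinality $\kappa$.

For $J\subseteq I$, let $g_J$ be the product of the $g_i$ with $i\in J$. For $i\in I$, the tuple $g_J\bar a_i$ equals $g_i\bar a_i$ if $i\in J$, and $\bar a_i$ otherwise. Since $g_J$ is an involution, the truth value of $R_i(\bar a_i)$ in $g_J(\mathbb A^+)$ determines whether $i\in J$. So the certificates $g_J(\mathbb A^+)$ are pairwise distinct. There cannot be more than $2^\kappa$ expansions of $\mathbb A$. ∎

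*Remark 1.* Eiter and Gottlob [1997] eliminated disjunction over Herbrand structures by means of inductive definability. Zhang and Zhang [2013] asked whether that approach extends to all infinite structures. The proof above shows that no certificate of $\mathbb A$ is invariant under the automorphisms of $\mathbb A$. So in general the auxiliary relations cannot be defined from the structure, inductively or otherwise.

## 4 Finite Structures

Over finite structures we prove two lower bounds. The first is nearly factorial and concerns $\Pi_{\mathrm{php}}$. The second is exponential and concerns every monadic program that is not Datalog-rewritable.

**Theorem 2.** *For every translation $\Lambda$ of $\Pi_{\mathrm{php}}$ over finite structures there is a constant $C$ such that*
$$\mu_\Lambda(n)\ \geq\ \frac{n!}{(C\ln^2n)^n}\ =\ (n!)^{1-o(1)}$$
*for all sufficiently large $n$ of the form $2^m+m+2$.*

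*Proof.* Let $\mathbb A$ be a single block of type $(m,2^m+1)$. It has $n$ elements. Let $\mathbb A^+$ be a certificate, $G$ the automorphism group of $\mathbb A^+$, and $k$ the rank of $\Lambda$. We bound $|G|$.

Put $t=(k+1)\ln^2n$ and $s=\lceil n/\ln n\rceil$. The structure $\mathbb A^+$ has at most $(n+1)^k$ different $k$-orbits. The probability that $s$ independent uniform elements miss a given set of size at least $t$ is at most $e^{-ts/n}\le n^{-(k+1)}$. So, for large $n$, some set of at most $s$ elements meets every $k$-orbit of size at least $t$. Add the chain and one pigeon to this set, and call the result $B_0$.

By Lemmas 2 and 3, no proper subset of $A$ containing $B_0$ is closed. Hence, as long as $B_{i-1}\ne A$, some $k$-orbit with a base in $B_{i-1}$ is disjoint from $B_{i-1}$. Choose $a_i$ in that orbit and put $B_i=B_{i-1}\cup\{a_i\}$. The orbit misses $B_0$, so it has fewer than $t$ elements. The orbit of $a_i$ under the pointwise stabilizer of $B_{i-1}$ in $G$ is contained in it.

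Applying the orbit–stabilizer theorem along this chain gives
$$|G|\le n^{|B_0|}\,t^n\le n^{s+m+2}\,t^n=2^{O(n)}t^n .$$
The structure $\mathbb A$ has $(n-m-1)!\geq n!/n^{m+1}$ automorphisms, and $m\le\log n$. They map $\mathbb A^+$ to at least $n!/(2^{O(n)}t^n)$ distinct certificates. ∎

The next proposition shows that little room is left above this bound.

**Proposition 2.** *If $\mathrm P=\mathrm{NP}$, every disjunctive program has a translation $\Lambda$ over finite structures with $\mu_\Lambda(n)\le n!$, and a faithful translation over finite ordered structures.*

*Proof.* Stability of a finite structure is a coNP property, hence a polynomial-time property under the assumption. Given a successor relation with its endpoints, Datalog with negated input atoms expresses every polynomial-time property [Dantsin et al., 2001]. Take such a program for stability, and add the rule $\neg\mathit{goal}\to\bot$. Also add stratified rules that define the successor relation and the endpoints from $<$. This is a faithful translation over finite ordered structures.

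If no order is given, generate one by the rules
$$\neg\,x=y\wedge\neg\,y<x\rightarrow x<y,\qquad x<y\wedge y<z\wedge\neg\,x<z\rightarrow\bot .$$
Their stable models are the linear orders. By splitting [Lifschitz and Turner, 1994], each stable model of the original program has exactly one certificate for each order. ∎

We turn to monadic programs. We will adapt the construction of Cai, Fürer and Immerman [1992] so that a certificate can be carried from a stable model to a structure that is not stable.

Let $H=(V,E)$ be a finite connected graph with oriented edges. For $g\in\mathbb Z^E$, let $\partial g\in\mathbb Z^V$ give the inflow minus the outflow at each vertex. Call $g$ a *circulation* if $\partial g=0$. We use the following elementary fact. If $c\in\mathbb Z^V$ has sum zero and is supported on a connected subgraph, then $c=\partial g$ for some $g$ supported on the edges of that subgraph.

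A *twist family* over $H$ consists of three things:

- relational structures $\mathbb A_c$, one for each $c\in\mathbb Z^V$;
- a *home* $h(a)\subseteq V$ with $|h(a)|\le2$, for each $a$ in the union of their domains;
- a home-preserving action $g\mapsto\theta_g$ of the group $\mathbb Z^E$ on that union.

For $X\subseteq V$, write $\mathbb A_c[X]$ for the possibly empty substructure on the elements whose homes are contained in $X$. We require:

- **(T1)** $\theta_g$ maps $\mathbb A_c$ isomorphically onto $\mathbb A_{c+\partial g}$.
- **(T2)** $\theta_g(a)=a$ if $g$ vanishes on all edges that meet $h(a)$.
- **(T3)** $\mathbb A_c[X]$ depends only on the restriction of $c$ to $X$.

Call $H$ *$r$-robust* if deleting any set of at most $r$ vertices leaves a component with more than $|V|/2$ vertices.

**Lemma 4.** *Let $\Lambda$ be a normal program of rank $k$, and consider a twist family over an $r$-robust graph. Suppose some $\mathbb A_c$ has a certificate $\mathbb A^+$ whose orbit under the circulations has finite size $N$, where $2k(\log N+1)\le r$. Then every $\mathbb A_{c'}$ has a certificate.*

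*Proof.* Call $X\subseteq V$ *small* if $|X|\le2k$. The homes of any $k$ elements are contained in a small set.

*Claim 1. There is $F\subseteq V$ with $|F|\le2k\log N$ such that every circulation vanishing on the edges that meet $F$ acts as an automorphism of $\mathbb A^+$.*

Let $Z$ be the group of circulations, and let $Z^+$ be the stabilizer of $\mathbb A^+$ in $Z$. It has index $N$. For small $X$, let $Z_X$ be the subgroup of circulations that act as automorphisms of $\mathbb A^+[X]$. All relations have arity at most $k$, so $Z^+$ is the intersection of the groups $Z_X$.

Starting from $Z$, repeatedly intersect with some $Z_X$ that makes the current group smaller. Each step at least doubles the index, so $Z^+$ is reached in at most $\log N$ steps. Let $F$ be the union of the sets $X$ used. By (T2), a circulation as in the claim belongs to each of these $Z_X$, and hence to $Z^+$. This proves Claim 1.

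For small $X$ we have $|F\cup X|\le r$. Let $\beta(X)$ be the component of $H-(F\cup X)$ with more than $|V|/2$ vertices. If $X\subseteq X'$, then $\beta(X')\subseteq\beta(X)$.

Since $H$ is connected, there is $g_0$ such that $c+\partial g_0$ agrees with $c'$ outside $\beta(\emptyset)$. Call $g$ *good for $X$* if

- $g-g_0$ vanishes on the edges that meet $F$, and
- $c+\partial g$ agrees with $c'$ outside $\beta(X)$.

Thus $g_0$ is good for $\emptyset$, and a vector that is good for a set is good for its subsets. If $g$ is good for $X$, then $c+\partial g$ and $c'$ agree on $X$. By (T1) and (T3), $\theta_g$ then maps $\mathbb A_c[X]$ isomorphically onto $\mathbb A_{c'}[X]$.

*Claim 2. Let $X\subseteq X'$ be small, and let $g$ be good for $X$. Then some $g'$ is good for $X'$ and acts like $g$ on $\mathbb A_c[X]$.*

The vector $c+\partial g-c'$ is supported on the connected graph $\beta(X)$. By adding to $g$ a vector supported on the edges of $\beta(X)$, we can concentrate it at one vertex of $\beta(X')$. These edges meet neither $F$ nor $X$, so Claim 2 follows from (T2).

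*Claim 3. The structure $\theta_g(\mathbb A^+[X])$ is the same for all $g$ that are good for $X$.*

Let $g$ and $g'$ be good for $X$. Then $\partial(g'-g)$ has sum zero and is supported on $\beta(X)$. So it equals $\partial f$ for some $f$ supported on the edges of $\beta(X)$. The circulation $z=g'-g-f$ vanishes on the edges that meet $F$. Now $\theta_{g'}=\theta_f\theta_g\theta_z$. By Claim 1, $\theta_z$ preserves $\mathbb A^+[X]$. By (T2), $\theta_f$ fixes every element whose home is contained in $X$. This proves Claim 3.

By Claims 2 and 3, every small $X$ determines an expansion $\mathbb B_X=\theta_g(\mathbb A^+[X])$ of $\mathbb A_{c'}[X]$. If $X\subseteq X'$, then $\mathbb B_X$ is a substructure of $\mathbb B_{X'}$, because one vector is good for both sets. Define an expansion $\mathbb B$ of $\mathbb A_{c'}$ by evaluating each atom in $\mathbb B_X$, where $X$ is the union of the homes of its arguments. Then $\mathbb B[X]=\mathbb B_X$ for all small $X$.

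Consider the maps $\theta_g|_D$, where $D\subseteq A_c$, $|D|\le k$, and $g$ is good for the union $X$ of the homes of the elements of $D$. They are partial isomorphisms from $\mathbb A^+$ to $\mathbb B$, and they are closed under restrictions. Suppose $|D|<k$ and an element of either structure is prescribed. Add its home to $X$ to obtain a small set $X'$. Claim 2 extends $\theta_g|_D$ to an isomorphism $\theta_{g'}$ from $\mathbb A^+[X']$ onto $\mathbb B[X']$, which supplies a matching element with the same home. So the maps form a $k$-system. By Lemma 1, $\mathbb B$ is a certificate of $\mathbb A_{c'}$. ∎

From now on $H$ is cubic and bipartite, with all edges oriented from one side to the other.

**Lemma 5.** *Let $\Delta$ be a monadic program that is not Datalog-rewritable. There is a constant $C$ such that every connected cubic bipartite graph carries a twist family with the following properties.*

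1. *Each $\mathbb A_c$ has at most $C|V|$ elements.*
2. *Every disjoint union of copies of $\mathbb A_0$ is colourable.*
3. *$\mathbb A_c$ is not colourable if the entries of $c$ sum to $1$.*

*Proof.* Take the templates of Proposition 1 and discard redundant ones. Datalog queries are closed under conjunction, so some remaining template $\mathbb T$ pp-constructs equations modulo a prime $p$. For each other remaining template, choose a finite structure that maps to $\mathbb T$ but not to that template. Let $\mathbb C$ be the possibly empty disjoint union of these structures. Then $\mathbb C\to\mathbb T$, and every finite colourable structure that contains $\mathbb C$ maps to $\mathbb T$.

Fix $\iota$, $\pi$ and the $\varphi_j$ as in (2). Choose a finite set $T_0\subseteq T$ containing the coordinates of all tuples $\iota x$, together with witnesses for the quantifiers of $\varphi_j(\iota x,\iota y,\iota z)$ whenever $x+y+z=j$.

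For a vertex $v$, let $\Omega_v^c$ be the set of assignments $x$ of values in $\mathbb Z_p$ to the three edges at $v$ such that $\partial x(v)\equiv c(v)\pmod p$. By the choice of orientation, this is an equation of the form $x_{e_1}+x_{e_2}+x_{e_3}=j$. Each function $f:\Omega^c_v\to T_0$ *represents* an element of $\mathbb A_c$, as follows.

- A constant function represents its value, with home $\emptyset$.
- A nonconstant function of the form $x\mapsto f'(x_e)$ represents $(e,f')$, whose home consists of the two ends of $e$.
- Any other function $f$ represents $(v,f)$, with home $\{v\}$.

Any two coordinates of $\Omega_v^c$ take all pairs of values, so $e$ and $f'$ are unique in the second case.

A tuple belongs to the relation $R$ of $\mathbb A_c$ if its entries are represented by functions $f_1,\dots,f_s$ at a common vertex $v$ such that
$$(f_1(x),\dots,f_s(x))\in R^{\mathbb T}\quad\text{for all }x\in\Omega_v^c .$$
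Finally, add a disjoint copy of $\mathbb C$, with empty homes. Property 1 holds because $|\Omega_v^c|=p^2$.

Let $\theta_g$ fix $\mathbb C$ and send $f$ to the function $x\mapsto f(x-g)$, where $g$ is restricted to the edges at $v$ and reduced modulo $p$. This sends $(e,f')$ to the same element from both ends of $e$. So it is a well-defined action, and it satisfies (T1) and (T2).

For (T3), note that a function at a vertex outside $X$ represents an element of $\mathbb A_c[X]$ only if it is constant. The relations among constants are those of $\mathbb T$, whatever $c$ is. All other elements and tuples of $\mathbb A_c[X]$ come from $\mathbb C$ or from vertices in $X$.

If $c=0$, evaluating each function at the zero assignment is a homomorphism to $\mathbb T$. Together with $\mathbb C\to\mathbb T$, this gives $\mathbb A_0\to\mathbb T$. Every disjoint union of copies also maps to $\mathbb T$, so its finite substructures are colourable. This proves property 2.

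Now suppose $\mathbb A_c$ is colourable. Then there is a homomorphism $\chi:\mathbb A_c\to\mathbb T$. For an edge $e$, let $\bar a_e$ be the $d$-tuple represented by the coordinates of $x\mapsto\iota(x_e)$. It is the same at both ends of $e$.

Consider a vertex with equation $x_{e_1}+x_{e_2}+x_{e_3}=j$. For each solution $x$, choose witnesses in $T_0$ for $\varphi_j(\iota x_{e_1},\iota x_{e_2},\iota x_{e_3})$. Viewed as functions of $x$, they witness
$$\mathbb A_c\models\varphi_j(\bar a_{e_1},\bar a_{e_2},\bar a_{e_3}).$$
Homomorphisms preserve pp-formulas. By (2), the values $\xi_e=\pi(\chi(\bar a_e))$ therefore satisfy $\partial\xi\equiv c\pmod p$. Summing over all vertices shows that $p$ divides the sum of $c$. This proves property 3. ∎

For the base graphs we use the cubic bipartite Ramanujan graphs on $6\cdot2^i$ vertices [Marcus et al., 2015]. They have edge expansion at least a fixed $\eta>0$. Suppose that deleting a set $X$ with $|X|\le|V|/2$ leaves no component larger than $|V|/2$. Then some union of components has between $|V|/4$ and $|V|/2$ vertices, and so $3|X|\geq\eta|V|/4$. These graphs are therefore $\varepsilon|V|$-robust for a fixed $\varepsilon>0$.

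**Theorem 3.** *Let $\Delta$ be a monadic program that is not Datalog-rewritable. For every translation $\Lambda$ of $\Delta^{\mathrm{sat}}$ over finite structures there is $\delta>0$ such that $\mu_\Lambda(n)\geq2^{\delta n}$ for all sufficiently large $n$.*

*Proof.* Let $C$ be the constant of Lemma 5. Take the largest of the above graphs with $C|V|\le n$, so that $|V|\geq n/(2C)$. Take the family of Lemma 5 over this graph. Its expansions $\mathbb A_c^\sharp$ again form a twist family.

If $c$ has sum $1$, then $\mathbb A_c^\sharp$ has a certificate, whereas $\mathbb A_0^\sharp$ has none. By Lemma 4, the orbit of that certificate has more than $2^{\varepsilon|V|/(2k)-1}$ members, where $k$ is the rank of $\Lambda$. ∎

*Remark 2.* Theorem 3 also applies to tractable programs. Unsolvability of systems of three-variable linear equations modulo 2 is expressed by a monadic program that is not Datalog-rewritable [Feder and Vardi, 1998]. Gaussian elimination and the construction in Proposition 2 give an unconditional translation of its saturation over finite structures. Every such translation has at least exponential multiplicity.

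*Remark 3.* Lemma 4 may equally be applied from $\mathbb A_0$ to $\mathbb A_c$. So the same bound holds for any normal program that has certificates on exactly the *colourable* finite structures. In particular, every normal encoding of 3-colourability has $2^{\Omega(n)}$ stable models on some unordered input with at most $n$ elements.

## 5 Arbitrary Structures

We now complete the classification. An infinite linear order, unlike a finite one, can have many automorphisms. This allows Lemma 4 to be used in the presence of order.

**Theorem 4.** *For every monadic program $\Delta$ the following are equivalent.*

1. *$\Delta$ is Datalog-rewritable.*
2. *$\Delta^{\mathrm{sat}}$ has a faithful translation over arbitrary structures.*
3. *$\Delta^{\mathrm{sat}}$ has a translation over finite structures with multiplicity $2^{o(n)}$.*
4. *$\Delta^{\mathrm{sat}}$ has a translation over countably infinite ordered structures under which each such structure has finitely many certificates.*

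*Whether these conditions hold is decidable and 2NEXPTIME-complete.*

*Proof.* "1 ⇒ 2": Take a Datalog rewriting with goal $w$ whose other intensional predicates are new. It derives $w$ on a structure iff it does so on some finite substructure. Non-colourability has the same property, so the rewriting is correct on arbitrary structures. Add the rules (1). On each input, the only possible stable model is the least model of the rules with nonempty heads. It is stable iff it contains $w$, and in that case all intensional atoms of $\Delta$ are true. So the translation is faithful.

Condition 2 clearly implies 3 and 4, and 3 implies 1 by Theorem 3.

"4 ⇒ 1": Let $\Lambda$ be a translation as in 4, of rank $k$, and suppose 1 fails. Take the family $(\mathbb A_c)$ of Lemma 5 over a $2k$-robust graph. We build an ordered twist family $(\mathbb D_c)$.

For an element $a$ and $g\in\mathbb Z^E$, let $g_a$ agree with $g$ on the edges that meet $h(a)$ and be zero elsewhere. The elements of $\mathbb D_c$ are the triples $(i,a,y)$ with $i\in\mathbb Z$, $a\in A_c$, $y\in\mathbb Z^E$ and $y=y_a$. We say that such a triple lies in *copy* $i$, and give it the home $h(a)$. A relation holds of a tuple of triples iff they lie in one copy and the relation holds of their second components in $\mathbb A_c$. Define
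$$\theta_g(i,a,y)=(i,\ \theta_g(a),\ y+g_a).$$

Fix a linear order on the union of the sets $A_c$, and order $\mathbb Z^E$ lexicographically. Order the triples lexicographically by their *keys*
$$(i,\ \theta_{-y}(a),\ y).$$
A key determines its triple, so this is a linear order. It does not depend on $c$. By (T2),
$$\theta_{-y-g_a}\theta_g(a)=\theta_{-y}\theta_{g-g_a}(a)=\theta_{-y}(a),$$
so $\theta_g$ leaves the first two components of a key unchanged. If two keys agree in these components, their triples have the same home, and $\theta_g$ adds the same vector to both third components. Hence $\theta_g$ preserves the order. Conditions (T1)–(T3) for the other relations are inherited from $(\mathbb A_c)$.

Thus the structures $\mathbb D_c^\sharp$ form a twist family of countably infinite ordered structures. Ignoring the order, $\mathbb D_0$ maps to a disjoint union of copies of $\mathbb A_0$, so it is colourable. Fix $c$ with sum $1$. Since $\mathbb A_c\to\mathbb D_c$, the structure $\mathbb D_c$ is not colourable. Therefore $\mathbb D_0^\sharp$ has no certificate, while $\mathbb D_c^\sharp$ has a finite nonempty set of certificates.

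Let $K$ be the group of automorphisms of $\mathbb D_c^\sharp$ that fix every certificate. It is a normal subgroup of finite index. The shift $\sigma(i,a,y)=(i+1,a,y)$ is an automorphism, so $\sigma^t\in K$ for some $t\geq1$.

For a circulation $z$, let $z^{(i)}$ be the automorphism that acts as $\theta_z$ on copy $i$ and fixes the other copies. Since $K$ is normal, for all $i,j$ it contains
$$z^{(i)}\sigma^{tj}(z^{(i)})^{-1}\sigma^{-tj}=z^{(i)}(z^{(i+tj)})^{-1}.$$
Given a finite tuple, multiply these elements over the copies $i$ that it meets. For large $j$, the product agrees with $\theta_z$ on the tuple. Thus $\theta_z$ preserves the truth value of every atom in every certificate.

Lemma 4 now applies with $N=1$. It gives $\mathbb D_0^\sharp$ a certificate, which is a contradiction.

The last statement of the theorem follows from Proposition 1. ∎

**Corollary 1.** *For saturations of monadic programs, faithful translatability over finite, over infinite and over arbitrary structures coincide.*

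*Remark 4.* The lower bounds use the target program only through Lemma 1. Every first-order or least fixed-point sentence is preserved by $k$-systems for some $k$. Hence the bounds also hold when the target is such a sentence and the certificates are its satisfying expansions.

## 6 Related Works and Conclusion

The closest work is that of Zhang and Zhang [2013; 2017]. Their unconditional separation limits the arities of auxiliary symbols and uses a different program for each limit. Ours limits the number of certificates instead, and one program serves for all arities. In the propositional setting, Janhunen [2006] proved intranslatability results for faithful translations that are also modular. Eiter et al. [2004] studied the elimination of disjunction, with size lower bounds that rest on complexity assumptions.

Faithful translation is closely related to implicit definability on finite structures [Kolaitis, 1990; Dawar et al., 1995; Grumbach et al., 1996]. It is well known there that a unique witness must be invariant under automorphisms, and this observation is our starting point. Theorems 1 and 2 quantify how much symmetry a witness must break when it need not be unique.

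Twisting is due to Cai, Fürer and Immerman [1992]. Atserias et al. [2009] applied it to the explicit definability of constraint problems. Grädel and Pakusa [2019] exploited the definability of the orbits of twisted structures, an idea related to Claim 3. The function gadgets of Lemma 5 follow the long-code construction described in [Barto et al., 2021]. The addition in Lemma 4 is that arbitrary guessed relations can be carried across a twist whenever their orbit is subexponential.

We have shown that eliminating disjunction can force the maximal number of stable models over infinite structures, and a nearly factorial number over finite unordered ones. For monadic saturation, Datalog-rewritability is exactly the condition under which a faithful translation exists. The classification does not cover all disjunctive programs with unary intensional predicates. Their stability requires every true atom to be founded, and our construction controls only one such condition. Extending the dichotomy to these programs remains open.
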